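\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dff}[thm]{Definition}
\def\E{\mathbb{E}} \def\P{\mathbb{P}} \def\F{\mathbb{F}}
\def\Zh{\widehat{Z}} \def\ub{\mathbf{u}} \def\vb{\mathbf{v}}
\DeclareMathOperator{\lead}{lead}

\begin{document}
\title{Memory and Communication Limits of Sufficient State Representations in Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Common information methods for Decentralized Partially Observable Markov Decision Processes (Dec-POMDPs) aim to replace each agent's growing history by a small state that predicts rewards and observations. We determine what the existence of such states guarantees, even when the designer may enlarge or replace them. We first construct models in which states of constant size satisfy the conditions of Kao and Subramanian, and those of Tavafoghi, Ouyang and Teneketzis, with no error, and yet private histories cannot be compressed. Two agents whose memories have $p_1$ and $p_2$ times as many values as there are histories retain a fraction at most $p_1p_2+\epsilon$ of the optimal value, while $p_1p_2$ is achievable in every model. We then prove a trade-off between memory and communication. With $N$ agents, horizon $T$, exact private states with $K$ values, $m$ private observations, $b$ bits of memory per agent and $c$ broadcast bits in total, the worst-case fraction retained is $\min\{1,2^{c-\Theta(NT\log K\log m/b)}\}$, for $m\ge K$ large and $\log m\le b\le T\log m/14$.
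\end{abstract}

\section{\uppercase{Introduction}}
A single agent in a partially observed environment may discard its history once it holds a recursively updated statistic that predicts the reward and the next observation. If the predictions are approximate, the loss is bounded in terms of their errors \citep{AIS}. This is a main justification for training state representations with prediction losses. In multi-agent reinforcement learning (MARL), the common information approach \citep{NMT} turns a Dec-POMDP into the problem of one coordinator, but the coordinator's actions are functions of the agents' private histories. Those histories must be compressed as well.

Two sets of conditions have been proposed for this purpose. \citet{TOT} define sufficient private information (SPI), in which each agent's state also predicts the states of the others. \citet{KS} define approximate sufficient private and common states (ASPS and ASCS), and state an optimality gap that vanishes with the prediction errors. The goal in both cases is a private state whose domain does not grow with time. We ask how far this goal can be reached by any method. If a small and exactly predictive state exists, how much memory does a good decentralized policy need, and how much communication can take the place of that memory?

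In this paper, we answer both questions with matching bounds. Theorem~\ref{thm:single} gives models with constant-size states that meet all of the above conditions exactly, in which an agent can forget only a constant number of bits of a history of length $\Theta(T)$. At every memory size, the best performance is within $\epsilon$ of a bound that holds with no assumption on the model. Hence the gaps stated for private compression in \citet{KS} and \citet{TOT} do not hold, and no enlargement of the states to $o(T)$ bits restores them. Theorem~\ref{thm:lower} extends the lower bound to communicating agents. Theorem~\ref{thm:upper} shows that broadcasting an ASPS periodically matches it, with an error linear in $T\epsilon_p$. Together they give Theorem~\ref{thm:main}: to preserve the value, the product of memory and total communication has to be of order $NT\log K\log m$, and this is enough.

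\paragraph{Related Work.}
Private compression is known to be lossless under conditions that involve the \emph{full} histories of the other agents \citep{OWS,TST}. \citet{LZ} compress common information under an observability assumption, and \citet{SM} truncate both kinds of history under forgetting assumptions to obtain approximate Nash equilibria. \citet{KES} prove memory lower bounds for one agent, where a small exact information state would remove the difficulty. The closest multi-agent lower bound that we know is the NEXP-hardness theorem of \citet{BGIZ}. It covers jointly observable models, in which the current observations form an exact ASPS, and so gives indirect evidence against lossless compression. It does not impose the SPI conditions or quantify the loss at a given memory size. Synchronizing by communication is an established planning technique \citep{GZ,NTRY}, and \citet{TRPZ} discuss the general exchange between remembering and signaling.

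That signals can help a team without changing anyone's beliefs is known from the no-signaling box of \citet{PR}, from game theory \citep{LRS}, and from team theory \citep{SY}. Our construction contains the finite-field version of that box \citep{BM}. It also contains a finite-state source whose two outputs form an edge of an expander. The idea of generating such graphs while keeping the machine's state unpredictable comes from bireversible automata \citep{GM}; see \citet{BGV} and \citet{KV} for recent expanders of that kind. Our Fourier analysis follows the pattern of \citet{GG} for the graphs of \citet{Mar}, and we use a collision argument from universal hashing \citep{CW}. The new ingredient is a quadratic function of an agent's observations that needs the whole history to compute, although its difference between the two agents is determined by their constant-size states. All proofs are self-contained.

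\section{\uppercase{Preliminaries}}
\paragraph{Notation.}
Variables carry the agent as a superscript and the time as a subscript. On constants, matrices and distributions the agent may be a subscript, to avoid confusion with powers. The superscript $-n$ denotes all agents other than $n$. Logarithms are to base $2$, and the total variation distance is $\max_A|\mu(A)-\nu(A)|$.

\subsection{Dec-POMDP Model}
We use the finite model of \citet{KS}, with rewards in $[0,1]$. At time $t\le T$, the state $S_t$ generates a common observation $O_t^0$, which reveals the previous reward, and private observations $O_t^{1:N}$. The joint action $A_t$ and the state determine the laws of the reward and of $S_{t+1}$. Agent $n$ knows $O_{1:t}^0$ and its private history $H_t^n=(O_{1:t}^n,A_{1:t-1}^n)$. We write $V$ for the optimal expected total reward with perfect recall and no communication.

Equivalently, a coordinator chooses \emph{prescriptions} $\Gamma_t=\Gamma_t^{1:N}$ from the \emph{full common state} (FCS) $H_t^0=(O_{1:t}^0,\Gamma_{1:t-1})$, and agent $n$ plays $\Gamma_t^n(H_t^n)$. A \emph{trajectory} is a tuple $\tau_t=(o_{1:t}^0,h_t^{1:N})$. It is \emph{admissible} under $h_t^0$ if it has the same common observations and has positive probability when the prescriptions in $h_t^0$ are used. A trajectory lists all past actions, so it determines the conditional law of $S_t$ whatever the prescriptions. We write $R(\tau_t,a)$ for the mean reward and $\P(\cdot|\tau_t,a)$ for the law of $O_{t+1}^{0:N}$ when $a$ is played.

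\subsection{Sufficient States}
\begin{dff}[\citealp{KS}]\label{dff:ASPS}
An $(\epsilon_p,\delta_p)$-ASPS consists of functions $\Zh_t^n$ of $(H_t^0,H_t^n)$ with the following properties.
\begin{enumerate}[label=\textbf{(ASPS\arabic*)},leftmargin=*,itemsep=0pt]
\item $\Zh_t^n$ is a function of $(t,\Zh_{t-1}^n,\Gamma_{t-1},O_t^0,O_t^n)$.
\item For every FCS, admissible trajectory and joint action, conditioning on $\Zh_t^{1:N}$ in place of $H_t^{1:N}$ changes the mean reward by at most $\epsilon_p/4$.
\item The same replacement changes the law of $O_{t+1}^{0:N}$ by at most $\delta_p/8$ in total variation.
\end{enumerate}
It is \emph{exact} if $\epsilon_p=\delta_p=0$, and has \emph{size} $K$ if each $\Zh_t^n$ takes at most $K$ values.
\end{dff}

An exact ASCS is a recursively updated function of the FCS that determines the mean reward and the law of $O_{t+1}^0$ under every prescription based on the ASPS. An SPI is a tuple of private states $Z_t^{1:N}$ with a recursive update (SPI1) and three further properties, each conditional on the FCS. The state $Z_t^n$ can replace $H_t^n$ in computing the mean reward of a joint action (SPI2). The tuple $Z_t^{1:N}$ can replace $H_t^{1:N}$ in predicting $(Z_{t+1}^{1:N},O_{t+1}^0)$, given the prescription and the action (SPI3). The state $Z_t^n$ can replace $H_t^n$ in predicting $Z_t^{-n}$ (SPI4).

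\subsection{Policies with Bounded Memory and Communication}
The \emph{public record} consists of the time, all common observations, a shared random seed and all bits broadcast so far. Its storage is free.

\begin{dff}
In a \emph{$(b,c)$-policy}, each agent has a memory with at most $2^b$ values. At each step it first updates the memory as a function of the old memory, its new observation and the public record. Bits may then be broadcast one at a time, with the public record determining whether another bit is sent and by whom. Finally the agents act. An agent's bits and actions are functions of its memory and the public record. At most $c\in\{0,1,\dots\}$ bits are broadcast over the whole horizon. The supremum of the values of these policies is $V(b,c)$.
\end{dff}

Take any recursively updated private states of size $2^b$, predictive or not, and any common state. Every policy produced from them by the dynamic programs of \citet{KS} or \citet{TOT} is a $(b,0)$-policy.

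\section{\uppercase{Limits of State Representations}}
Our examples have the following property, which is stronger than the ASPS, ASCS and SPI conditions together (Proposition~\ref{prop:PPS}).

\begin{dff}
\emph{Perfectly predictive states} (PPS) of size $K$ are a common state $Z_t^0\in\{0,1\}$ and private states $Z_t^{1:N}$, with at most $K$ values each, that satisfy the following.
\begin{enumerate}[label=\textbf{(PPS\arabic*)},leftmargin=*,itemsep=0pt]
\item For $0\le n\le N$, $Z_t^n$ is a function of $(t,Z_{t-1}^n,O_t^n)$, with $Z_0^n$ constant.
\item $R(\tau_t,a)$ and $\P(\cdot|\tau_t,a)$ depend on $\tau_t$ only through $(t,Z_t^{0:N})$.
\item There are fixed laws $\nu_t^n$ such that $Z_t^{1:N}$ has law $\bigotimes_n\nu_t^n$ given any $h_t^0$, and $Z_t^{-n}$ has law $\bigotimes_{j\ne n}\nu_t^j$ given any $(h_t^0,h_t^n)$.
\end{enumerate}
\end{dff}

Thus the joint state predicts as well as the joint history, and an agent's history says nothing about the states of the others. This holds under all prescriptions, including those that use full histories.

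\subsection{Incompressible Private Histories}
We first restrict memory at one time $t$ only. A policy without communication has an \emph{$(M_1,M_2)$-bottleneck} at $t$ if the later actions of agent $n$ depend on $O_{2:t}^n$ only through a summary with at most $M_n$ values. The summary may be any function of what the agent knows at time $t$. The first observation, all later observations and the public record remain available. Let $p_n$ be the ratio of $M_n$ to the number of possible sequences $O_{2:t}^n$, capped at $1$.

In every two-agent model, some such policy earns at least $p_1p_2V$. Each agent uses the seed to draw, independently, a uniformly random set containing a fraction $p_n$ of its sequences. It records its sequence if that lies in the set, records any element of the set otherwise, and continues the optimal policy from what it recorded. Whatever the trajectory, both records are right with probability $p_1p_2$. The next theorem shows that PPS give essentially nothing more.

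\begin{thm}\label{thm:single}
Let $q$ be an odd prime and $d,\ell\ge1$ integers. There is a two-agent model with horizon $2\ell+1$, with $q$ actions and at most $\max\{q^7,q^{2d}\}$ private observations per agent, with PPS of size $q^6$, and with $V=1$, such that the following holds. The sequence $O_{2:\ell+1}^n$ takes $q^{2d\ell}$ values, and for all $M_1,M_2\geq1$ the best value $V_{M_1,M_2}$ with an $(M_1,M_2)$-bottleneck at time $\ell+1$ satisfies
\begin{equation}\label{eq:single}
p_1p_2\le V_{M_1,M_2}\le p_1p_2+\frac5{\sqrt q},\qquad p_n=\min\{1,M_nq^{-2d\ell}\}.
\end{equation}
\end{thm}

Fix $d=1$ and a prime $q\ge25/\epsilon^2$, so that the actions, observations and PPS do not grow with the horizon. To earn $2\epsilon$, neither agent may forget more than $\log(1/\epsilon)$ bits of $O_{2:\ell+1}^n$, even if the other has perfect recall. Repeating the construction gives a bound for all memory and communication budgets. Put
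\[
B=NT\log K\log m.
\]

\begin{thm}\label{thm:lower}
Let $N\ge2$, $m\ge K\ge K_0=2^{87}$ and $\log m\le b\le T\log m/14$. There is an $N$-agent model with horizon $T$, with at most $K$ actions and $m$ private observations per agent, and with PPS of size $K$, such that $V\ge T/2$ and
\begin{equation}
V(b,c)\le\min\{1,2^{c-B/(2400b)}\}\,V\qquad\text{for all }c.
\end{equation}
\end{thm}

We have not optimized the constants. For fixed $N$, $K$ and $m$, the only part of the environment's state that grows with $T$ is a deterministic clock.

\subsection{Broadcasting Private States}\label{sec:broadcast}
An ASPS does support compression if it is shared from time to time. Every $W$ steps, the agents broadcast their states. Among the trajectories with these states, they select the one with the best continuation value under an optimal policy. They then behave as if that trajectory had occurred, so that only observations since the last broadcast need to be stored. Appendix~\ref{app:upper} gives the details and proves the following.

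\begin{thm}\label{thm:upper}
Suppose a model has at most $m$ private observations per agent and an $(\epsilon_p,\delta_p)$-ASPS of size $K$. Let $W\ge1$ be an integer with $Km^{W-1}\le2^b$, and let $C=N\lceil\log K\rceil\lfloor T/W\rfloor$. Then for all $c$,
\begin{equation}
V(b,c)\ge\min\{1,2^{c-C}\}\left(V-\frac{T\epsilon_p}2-\frac{T(T-1)\delta_p}8\right).
\end{equation}
\end{thm}

\subsection{Main Result}
Let $\rho(b,c)$ be the infimum of $V(b,c)/V$ over all models with $V>0$ that have $N$ agents, horizon $T$, at most $m$ private observations per agent and an exact ASPS of size $K$.

\begin{thm}\label{thm:main}
For $N\ge2$, $m\ge K\ge K_0$, $\log m\le b\le T\log m/14$ and all $c$,
\begin{equation}
\min\{1,2^{c-4B/b}\}\le\rho(b,c)\le\min\{1,2^{c-B/(2400b)}\}.
\end{equation}
The same bounds hold if the infimum is restricted to models with PPS of size $K$.
\end{thm}
\begin{proof}
The right inequality follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:PPS}. For the left, use Theorem~\ref{thm:upper} with $W=\lfloor b/\log m\rfloor\ge b/(2\log m)$. Then $Km^{W-1}\le m^W\le2^b$ and $C\le4B/b$.
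\end{proof}

So $bc\ge4B$ guarantees the full value, while guaranteeing half of it requires $b(c+1)\ge B/2400$. Now fix $N$, $K$ and $m$. Without communication the worst-case fraction is $2^{-\Theta(T/b)}$, which is exponentially small in $T$ for any time-invariant private state. With communication, the least $b+c$ that guarantees half the value is $\Theta(\sqrt T)$. Models without a small ASPS can require $b+c=\Omega(T)$, since an agent may be asked to repeat a random string. In this measure, the benefit of an exact ASPS is a square root.

\subsection{Comparisons to Existing Schemes}\label{sec:comparison}
The following is proved in Appendix~\ref{app:comparison}.

\begin{prop}\label{prop:PPS}
If $Z_t^{0:N}$ are PPS, then $Z_t^{1:N}$ is an exact ASPS and an SPI, and $Z_t^0$ is an exact ASCS.
\end{prop}

\paragraph{Relation to \citet{KS}.}
Their Theorems 4 and 7 assert a zero gap on our examples, and so are incorrect as stated. One step that fails is in the proof of their Proposition 13. It chooses a representative of each class of \emph{joint} histories and plays the optimal action of that representative. Agent $n$'s part of this action can depend on $\Zh_t^{-n}$, which agent $n$ does not know. Theorem~\ref{thm:upper} keeps their ideas of representatives and of a supervisor's value function, and pays for this step with a broadcast. Its error $O(T\epsilon_p+T^2\delta_p)$ is smaller than their stated gap by a factor of order $T$, and Theorem~\ref{thm:lower} shows that its communication cost is optimal up to a constant. Their Theorem 6, on common states, is not affected.

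\paragraph{Relation to \citet{TOT}.}
The examples also contradict the conclusion drawn from their Theorem 2, that SPI-based strategies are optimal in teams. That failure alone can be checked on the box of \citet{PR}. Let $x^1,x^2,w^1$ be independent fair bits and $w^2=w^1\oplus x^1x^2$. Agent $n$ sees $(x^n,w^n)$, and the team earns $1$ if $A^1\oplus A^2=x^1x^2$. The states $Z^n=x^n$ are PPS and achieve $3/4$, whereas $A^n=w^n$ achieves $1$. Here one extra bit repairs the loss. Our results show that in general the repair takes nearly the whole history.

\paragraph{Relation to \citet{MZMB}.}
They embed an SPI injectively and measure their error against the SPI-based dynamic program. We do not contradict that bound, but show that its benchmark can be far below $V$. By \eqref{eq:single}, a summary that retains $1-\epsilon$ of $V$ must take almost as many values as $O_{2:\ell+1}^n$ itself.

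\section{\uppercase{Lower Bound Analysis}}\label{sec:analysis}
This section gives the construction and derives Theorems~\ref{thm:single} and~\ref{thm:lower} from four lemmas, which are proved in Appendix~\ref{app:lower}.

\subsection{The Recall Test}
Let $\F$ be the field with $q$ elements. For $y,y'\in\F^2$ put $[y,y']=y_1y'_2-y_2y'_1$. Choose one nonzero vector on each of the $q+1$ lines through the origin, and split these vectors into sets $E_1,E_2$ of size $k=(q+1)/2$. For each such vector $e$, define a linear map by $D_ey=[e,y]\,e$. Then
\begin{equation}\label{eq:D}
\ker D_e=\operatorname{im}D_e=\F e,\qquad [y,D_ey']=-[D_ey,y'],\qquad [D_ey,D_ey']=0.
\end{equation}
In particular $D_eD_e=0$, so $I+D_e$ is invertible. For $e\in E_1$ and $e'\in E_2$, the map $D_e-D_{e'}$ is also invertible, because $[e,y]e=[e',y]e'$ forces $[e,y]=[e',y]=0$.

Let $L=1+d\ell$. Draw the following independently and uniformly:
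\[
e^1\in E_1,\quad e^2\in E_2,\qquad x^1,x^2,w\in\F,\qquad s_0,\dots,s_L,\ r_0,\dots,r_L\in\F^2.
\]
Write $D_n=D_{e^n}$. For $1\le i\le L$ define
\begin{align}
u_i^n&=(I+D_n)s_i-s_{i-1},& v_i^n&=(I+D_n)r_{i-1}-r_i,\label{eq:uv}\\
w^1&=w+x^1x^2-[D_1s_0,r_0],& w^2&=w-[D_2s_0,r_0].\notag
\end{align}

\begin{dff}
The \emph{recall test} lasts $2\ell+1$ steps. At step $1$, agent $n$ observes the \emph{header} $(e^{-n},x^n,w^n,u_1^n,v_1^n)$. Over the next $\ell$ steps it observes $\ub^n=(u_2^n,\dots,u_L^n)$, and over the last $\ell$ steps it observes $\vb^n=(v_2^n,\dots,v_L^n)$, in order and $d$ symbols at a time. Actions lie in $\F$ and matter only at the last step. The agents \emph{pass} if their last actions satisfy
\[
A^1-A^2=\theta,\qquad\text{where }\theta=x^1x^2-[(D_1-D_2)s_L,r_L].
\]
The private state is $Z_t^n=(e^{-n},x^n,u_i^n,v_j^n)$, where $u_i^n$ and $v_j^n$ are the latest symbols of each kind received by step $t$.
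\end{dff}

Both agents see filtered copies of the same two hidden sequences, and each knows only the \emph{other} agent's filter. The header takes $kq^6\le q^7$ values and $Z_t^n$ takes $kq^5\le q^6$ values. Let $Y^n$ be the list of all observations of agent $n$, and define its \emph{checksum}
\[
\kappa^n=w^n+\sum_{i=1}^L[u_i^n,v_i^n].
\]

\begin{lem}\label{lem:structure}
The recall test has the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Given both agents' observations up to step $t$, the law of the next observations depends only on $(t,Z_t^{1:2})$. The target $\theta$ is a function of $Z_{2\ell+1}^{1:2}$.
\item The pair $(O_{1:t}^n,Z_t^{-n})$ is uniform on the product of the ranges of its components. In particular, so is $Y^n$.
\item $\kappa^1-\kappa^2=\theta$.
\end{enumerate}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:single}}
By Lemma~\ref{lem:structure}(c), the agents pass exactly when their \emph{offsets} $\Delta^n=A^n-\kappa^n$ are equal. They could therefore pass with wrong checksums, provided that they make the same mistake. The key lemma rules this out, because it shows that any two local quantities are nearly uncorrelated, whatever $L$ is. We write $\|f\|=(\E|f|^2)^{1/2}$.

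\begin{lem}\label{lem:correlation}
If $f=f(Y^1)$ and $g=g(Y^2)$ are complex-valued with mean zero, then
\[
|\E[f\bar g]|\le\frac2{\sqrt k}\|f\|\|g\|\le\frac3{\sqrt q}\|f\|\|g\|.
\]
\end{lem}

The next lemma says that an agent with a small summary cannot concentrate its own offset.

\begin{lem}\label{lem:hash}
Fix a deterministic policy with an $(M_1,M_2)$-bottleneck at step $\ell+1$. For each $n$ and each probability vector $\phi$ on $\F$,
\[
\E[\phi(\Delta^n)]\le p_n\max_\alpha\phi(\alpha)+q^{-1/2}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Give reward $1$ at the last step for passing, and no other reward. The common observation and $Z_t^0$ are constant. By Lemma~\ref{lem:structure}(a), this is a Dec-POMDP with state $S_t=(t,Z_t^{1:2},O_t^{1:2})$, and (PPS2) holds. Property (PPS1) holds by definition. Lemma~\ref{lem:structure}(b) gives (PPS3), since for given prescriptions an agent's actions are functions of its observations. Playing $A^n=\kappa^n$ always passes, so $V=1$. The left inequality in \eqref{eq:single} was shown before the theorem.

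For the right inequality, fix the seed, so that $\Delta^n$ is a function of $Y^n$. Let $\mu_n$ be its law. Apply Lemma~\ref{lem:correlation} to the centered indicators of $\{\Delta^1=\alpha\}$ and $\{\Delta^2=\alpha\}$, and sum over $\alpha$:
\[
\P(\Delta^1=\Delta^2)\le\sum_\alpha\mu_1(\alpha)\mu_2(\alpha)+\frac3{\sqrt q}\sum_\alpha\sqrt{\mu_1(\alpha)\mu_2(\alpha)}\le\E[\mu_2(\Delta^1)]+\frac3{\sqrt q}.
\]
Lemma~\ref{lem:hash} for agent $2$, with $\phi$ a point mass, gives $\max\mu_2\le p_2+q^{-1/2}$. For agent $1$, with $\phi=\mu_2$, it then gives
\[
\E[\mu_2(\Delta^1)]\le p_1(p_2+q^{-1/2})+q^{-1/2}\le p_1p_2+2q^{-1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Communication is handled by the standard device of guessing the transcript.

\begin{lem}\label{lem:guess}
In every model, $V(b,c')\ge2^{c'-c}V(b,c)$ for $0\le c'\le c$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
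By Bertrand's postulate there is a prime $q$ with $K^{1/7}/2<q\le K^{1/7}$. Set
\[
d=\left\lfloor\frac{\log m}{2\log q}\right\rfloor,\qquad \ell=\left\lceil\frac{2b}{\log m}\right\rceil,\qquad J=\left\lfloor\frac T{2(2\ell+1)}\right\rfloor.
\]
Then $\max\{q^7,q^{2d}\}\le m$ and $q^6\le K$. Since $d\ge3$, we have $2d\log q\ge\frac34\log m$, and hence $q^{2d\ell}\ge2^{3b/2}$. Also $2\ell+1\le7b/\log m\le T/2$, so $J\ge1$ and $J\ge T\log m/(28b)$.

Form $\lfloor N/2\rfloor\ge N/3$ disjoint pairs of agents. Run $J$ consecutive rounds, in each of which every pair takes a recall test with fresh independent variables. A flag $Z_t^0$ equals $1$ if all tests completed before time $t$ were passed, and it is the common observation. The reward is $0$ during the rounds and equals the flag at every later step. Thus the time and the flag determine the previous reward. An agent that is not taking a test has a constant observation and state.

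Properties (PPS1) and (PPS2) hold as before, with $S_t=(t,Z_t^{0:N},O_t^{1:N})$. During a round, the FCS depends only on the variables of earlier rounds. Lemma~\ref{lem:structure}(b) and the independence of the tests therefore give (PPS3). With perfect recall all tests are passed, so $V=T-J(2\ell+1)\ge T/2$. No policy can earn more, even with communication.

Now take a $(b,0)$-policy and a round. Condition on the seed and on all variables of earlier rounds. This fixes the memories at the start of the round and the public record during it. Each pair then uses a deterministic policy whose bottleneck at step $\ell+1$ has at most $2^b$ values per agent, and the outcomes of different pairs are independent. We have $p_1p_2\le2^{-b}\le q^{-1/2}$. By Theorem~\ref{thm:single}, each pair passes with conditional probability at most
\[
6/\sqrt q\le6\sqrt2\,K^{-1/14}\le K^{-1/28},
\]
where the last step uses $K\ge2^{87}$. Multiplying over pairs and rounds gives
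\[
V(b,0)\le K^{-J\lfloor N/2\rfloor/28}\,V\le2^{-B/(2352b)}\,V.
\]
Lemma~\ref{lem:guess} with $c'=0$ completes the proof.
\end{proof}

\section{\uppercase{Conclusion}}
We have shown that exact predictive states of constant size do not, in the worst case, let a team compress its private histories. They do allow memory to be exchanged for communication, at a rate that we determined up to absolute constants. A guarantee for learned private states without communication must therefore rest on something beyond the ASPS, ASCS and SPI conditions. Our examples use exact algebraic relations between observations and a large constant $K$. It remains open how small $K$ can be, and whether independent observation noise restores compressibility. The policy of Theorem~\ref{thm:upper} is built from an optimal one, and we have not addressed how to compute or learn it.

\appendix
\section{Omitted Analysis in Section~\ref{sec:analysis}}\label{app:lower}

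\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Let $i,j$ be the indices in $Z_t^n$. By \eqref{eq:uv},
\begin{equation}\label{eq:diff}
u_i^1-u_i^2=(D_1-D_2)s_i,\qquad v_j^1-v_j^2=(D_1-D_2)r_{j-1}.
\end{equation}

(a) The pair $Z_t^{1:2}$ contains $e^1,e^2,x^1,x^2$. Since $D_1-D_2$ is invertible, it determines $s_i$ and $r_{j-1}$, and then $r_j=(I+D_1)r_{j-1}-v_j^1$. All later observations are functions of $e^1,e^2,s_i,r_j$ and of $s_{i+1:L},r_{j+1:L}$. The latter are independent of everything observed so far. At the last step $i=j=L$, so $\theta$ is determined.

(b) Each of $e^1,e^2,x^1,x^2$ occurs exactly once in $(O_{1:t}^n,Z_t^{-n})$. Condition on these four. The map $s_{0:i}\mapsto(u_{1:i}^n,s_i)$ is a bijection, as \eqref{eq:uv} can be solved backwards from $s_i$. By \eqref{eq:diff}, so is $s_{0:i}\mapsto(u_{1:i}^n,u_i^{-n})$. Since $I+D_n$ is invertible, \eqref{eq:uv} can also be solved in both directions from $r_{j-1}$. Hence $r_{0:j}\mapsto(v_{1:j}^n,r_{j-1})$ is a bijection, and so is $r_{0:j}\mapsto(v_{1:j}^n,v_j^{-n})$. Finally, $w^n$ is uniform given all these variables because $w$ is.

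(c) Write $u_i^n=(s_i-s_{i-1})+D_ns_i$ and $v_i^n=(r_{i-1}-r_i)+D_nr_{i-1}$. By \eqref{eq:D},
\begin{align*}
[u_i^n,v_i^n]&=[s_i-s_{i-1},r_{i-1}-r_i]+[D_ns_i,r_{i-1}-r_i]-[D_ns_i-D_ns_{i-1},r_{i-1}]\\
&=[s_i-s_{i-1},r_{i-1}-r_i]+[D_ns_{i-1},r_{i-1}]-[D_ns_i,r_i].
\end{align*}
The first term does not depend on $n$. Summed over $i$, the other two give $[D_ns_0,r_0]-[D_ns_L,r_L]$. The term $[D_ns_0,r_0]$ cancels against $w^n$, which leaves $\kappa^1-\kappa^2=\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:correlation}]
Let $\chi$ be a nontrivial additive character of $\F$. Expand
\[
f=\sum_{a\in\F}\chi(aw^1)f_a,\qquad g=\sum_{a\in\F}\chi(aw^2)g_a,
\]
where $f_a$ and $g_a$ depend on the remaining components of $Y^1$ and $Y^2$. By Lemma~\ref{lem:structure}(b), $\|f\|^2=\sum_a\|f_a\|^2$ and $\E f_0=0$, and likewise for $g$. Averaging over $w$ removes the cross terms:
\[
\E[f\bar g]=\sum_aI_a,\qquad I_a=\E\big[\chi(a(w^1-w^2))f_a\bar g_a\big].
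\]
By Cauchy--Schwarz it suffices to show $|I_a|\le2k^{-1/2}\|f_a\|\|g_a\|$ for every $a$.

\emph{Case $a\ne0$.} Condition on $e^1,e^2,s_{0:L},r_{0:L}$. Then $f_a$ depends only on $x^1$, $g_a$ depends only on $x^2$, and the character is $\chi(ax^1x^2)$ times a constant of modulus one. The matrix $q^{-1/2}(\chi(axx'))_{x,x'\in\F}$ is unitary. So the conditional expectation has modulus at most $q^{-1/2}$ times the product of the conditional $L^2$ norms. Averaging and using Cauchy--Schwarz gives $|I_a|\le q^{-1/2}\|f_a\|\|g_a\|$, which is enough.

\emph{Case $a=0$.} Replace $f_0$ and $g_0$ by their averages over $x^1$ and $x^2$. This preserves $I_0$ and the means, and does not increase the norms. Expand
\[
f_0=\sum_{\xi,\zeta\in(\F^2)^L}\hat f(e^2,\xi,\zeta)\,\chi\Big(\sum_{i=1}^L[\xi_i,u_i^1]+\sum_{i=1}^L[\zeta_i,v_i^1]\Big),
\]
and expand $g_0$ in the same way with coefficients $\hat g(e^1,\xi',\zeta')$. Summing over all arguments, $\sum|\hat f|^2=k\|f_0\|^2$ and $\sum|\hat g|^2=k\|g_0\|^2$. Set $\xi_i=\zeta_i=0$ for $i\in\{0,L+1\}$. By \eqref{eq:D} and \eqref{eq:uv},
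\begin{align*}
\sum_{i=1}^L[\xi_i,u_i^n]&=\sum_{i=0}^L[(I-D_n)\xi_i-\xi_{i+1},\,s_i],\\
\sum_{i=1}^L[\zeta_i,v_i^n]&=\sum_{i=0}^L[(I-D_n)\zeta_{i+1}-\zeta_i,\,r_i].
\end{align*}
Identify $\xi$ and $\zeta$ with the vector polynomials $\sum_i\xi_iz^{L-i}$ and $\sum_i\zeta_iz^{i-1}$, and put $\pi=1-z$. The vector paired with $s_i$ above is the coefficient of $z^{L-i}$ in $(\pi I-D_n)\xi$. The vector paired with $r_i$ is the coefficient of $z^i$ in $(\pi I-D_n)\zeta$. Averaging over $s_{0:L}$ and $r_{0:L}$ therefore gives
\begin{equation}\label{eq:edges}
I_0=\frac1{k^2}\sum\hat f(e^2,\xi,\zeta)\,\overline{\hat g(e^1,\xi',\zeta')}.
\end{equation}
The sum is over the edges of the bipartite graph that joins a left vertex $(e^2,\xi,\zeta)$ to a right vertex $(e^1,\xi',\zeta')$ when
\begin{equation}\label{eq:edge}
(\pi I-D_{e^1})\xi=(\pi I-D_{e^2})\xi',\qquad(\pi I-D_{e^1})\zeta=(\pi I-D_{e^2})\zeta'.
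\end{equation}

The map $\pi I-D_e$ is injective on vector polynomials, since $(\pi I+D_e)(\pi I-D_e)=\pi^2I$. Hence a left vertex has at most one neighbor for each $e^1$, and a right vertex has at most one for each $e^2$. All degrees are at most $k$. Moreover, on an edge $\xi=0$ if and only if $\xi'=0$, and likewise for $\zeta$ and $\zeta'$. The vertices with both polynomials zero thus form a complete bipartite component. It contributes $\E f_0\,\overline{\E g_0}=0$ to \eqref{eq:edges}.

For a nonzero vector polynomial $\xi$, let $\lead(\xi)$ be its lowest nonzero coefficient when expanded in powers of $\pi$. Define the lead of any remaining vertex as that of its first nonzero polynomial. We claim that on each remaining edge, the left lead lies in $\F e^1$ or the right lead lies in $\F e^2$.

Suppose not, and assume $\xi\ne0$; otherwise argue with $\zeta$. Then $D_{e^1}\lead(\xi)\ne0$ by \eqref{eq:D}. So the lead of $(\pi I-D_{e^1})\xi$ is $-D_{e^1}\lead(\xi)$, a nonzero vector in $\F e^1$. In the same way, the lead of $(\pi I-D_{e^2})\xi'$ is a nonzero vector in $\F e^2$. These two lines are distinct, which contradicts \eqref{eq:edge} and proves the claim.

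If the left lead lies in $\F e^1$, then the left vertex determines $e^1$, and hence the edge. Among edges of this first kind, each left vertex occurs at most once and each right vertex at most $k$ times. By Cauchy--Schwarz, the sum of $|\hat f||\hat g|$ over them is at most
\[
\Big(\sum|\hat f|^2\Big)^{1/2}\Big(k\sum|\hat g|^2\Big)^{1/2}=k^{3/2}\|f_0\|\|g_0\|.
\]
The other edges obey the same bound with the sides exchanged. By \eqref{eq:edges}, $|I_0|\le2k^{-1/2}\|f_0\|\|g_0\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Drop the agent index and condition on the header. By Lemma~\ref{lem:structure}(b), $\ub$ and $\vb$ are independent and uniform. We have $\kappa=\kappa_0+\langle\ub,\vb\rangle$, where $\kappa_0$ is fixed and $\langle\ub,\vb\rangle=\sum_{i=2}^L[u_i,v_i]$ is a nondegenerate bilinear form. The summary partitions the $q^{2d\ell}$ values of $\ub$ into at most $pq^{2d\ell}$ nonempty classes.

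Fix a class $G$. On it, the last action is a function $a(\vb)$. For $\ub\in G$ put
\[
y_\ub=\phi\big(a(\vb)-\kappa_0-\langle\ub,\vb\rangle\big),\qquad\Sigma=\sum_{\ub\in G}y_\ub,\qquad y^*=\max_{\ub\in G}y_\ub.
\]
Summing over ordered pairs in $G$,
\[
\sum_{\ub\ne\ub'}y_\ub y_{\ub'}=\sum_\ub y_\ub(\Sigma-y_\ub)\ge\Sigma(\Sigma-y^*)\ge(\Sigma-y^*)^2.
\]
For $\ub\ne\ub'$, the value $\langle\ub-\ub',\vb\rangle$ is uniform on $\F$. Whatever the function $a$ is,
\[
\E_\vb[y_\ub y_{\ub'}]\le\E_\vb\sum_{\alpha\in\F}\phi(\alpha)\,\phi\big(\alpha+\langle\ub-\ub',\vb\rangle\big)=\frac1q.
\]
Jensen's inequality now gives $\E_\vb\Sigma\le\max\phi+|G|/\sqrt q$. Sum over the classes, divide by $q^{2d\ell}$, and average over the header.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Given a $(b,c)$-policy, append $c-c'$ fair bits to the seed. Broadcast the first $c'$ bits as before. Read any further bits from the appended string instead, and skip further messages once it is exhausted. Fix the original seed and the randomness of the environment. With probability at least $2^{c'-c}$, the appended string begins with the further bits that the original policy would send. On this event the two runs coincide, and otherwise the reward is nonnegative.
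\end{proof}

\section{Omitted Analysis in Section~\ref{sec:broadcast}}\label{app:upper}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:guess} and monotonicity in $c$, it suffices to treat $c=C$. Fix an optimal deterministic policy $g$, defined on all histories. Let $g_t(\tau)$ be its joint action at a trajectory $\tau$; the $n$th component uses only the common observations and agent $n$'s history. Following \citet{KS}, define the supervisor's values by $V_{T+1}^S=0$ and
\begin{equation}\label{eq:supervisor}
V_t^S(\tau)=R(\tau,g_t(\tau))+\sum_o\P(o|\tau,g_t(\tau))\,V_{t+1}^S(\tau,g_t(\tau),o).
\end{equation}
They are defined for every trajectory that is admissible under some FCS, and $\E V_1^S=V$.

\emph{The policy.} The agents maintain a publicly computable trajectory, the \emph{anchor}, which is initially empty. The \emph{virtual trajectory} $\tilde\tau_t$ is the anchor followed by the actions and observations that have occurred since it was chosen. The agents play $g_t(\tilde\tau_t)$. Agent $n$ can compute its action from the public record and its observations since the anchor was chosen, recomputing its own intervening actions. Given the public record, this rule is a prescription $\gamma_t$ that reads only those recent observations. These prescriptions and the common observations form an FCS $h_t^0$, and each agent uses them to update $\Zh_t^n$ by (ASPS1).

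At each time $t$ divisible by $W$, the agents broadcast $\Zh_t^{1:N}$ before acting. Call a trajectory a \emph{candidate} at time $t$ if it is admissible under $h_t^0$ and its compression under $h_t^0$ equals the current $\Zh_t^{1:N}$. The true trajectory is always a candidate. The new anchor is a candidate that maximizes $V_t^S$, with ties broken by a fixed rule. Each agent stores $\Zh_t^n$ and at most $W-1$ observations, whose number is determined by the time. So this is a $(b,C)$-policy.

\emph{An auxiliary process.} Run the same policy from the same initial law, but draw $O_{t+1}^{0:N}$ from $\P(\cdot|\tilde\tau_t,A_t)$ and credit the reward $R(\tilde\tau_t,A_t)$. We show by induction that in this process the virtual trajectory is always a candidate, both before and after a change of anchor. This is clear for the first observation, and it holds after a change by definition. Suppose it holds when the agents act at time $t$. The prescription $\gamma_t$ reads only observations since the last change, so it assigns the action $A_t$ to $\tilde\tau_t$. The next observation has positive probability given $(\tilde\tau_t,A_t)$. The extended trajectory is therefore admissible under $h_{t+1}^0$, and (ASPS1) shows that its compression is $\Zh_{t+1}^{1:N}$.

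It follows that a change of anchor never decreases $V_t^S(\tilde\tau_t)$. By \eqref{eq:supervisor}, the sequence
\[
\sum_{j<t}R(\tilde\tau_j,A_j)+V_t^S(\tilde\tau_t),\qquad t=1,\dots,T+1,
\]
is a submartingale whose first term has mean at least $V$. Hence the auxiliary process earns at least $V$.

\emph{Coupling.} Start the true and auxiliary processes with the same observations. While their observations agree, they have the same FCS, private states, virtual trajectory and actions. The true trajectory $\tau_t$ and the virtual trajectory $\tilde\tau_t$ are then both candidates. By (ASPS2), (ASPS3) and the triangle inequality,
\[
|R(\tau_t,A_t)-R(\tilde\tau_t,A_t)|\le\epsilon_p/2,
\]
and the next observations can be coupled to differ with probability at most $\delta_p/4$. The processes have thus separated by time $t$ with probability at most $(t-1)\delta_p/4$. Their expected rewards at time $t$ differ by at most $\epsilon_p/2+(t-1)\delta_p/4$. Summing over $t$ proves the theorem.
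\end{proof}

\section{Omitted Analysis in Section~\ref{sec:comparison}}\label{app:comparison}
\begin{proof}[Proof of Proposition~\ref{prop:PPS}]
All three recursion requirements follow from (PPS1), which also shows that $Z_t^0$ is a function of the FCS. Given the FCS and the action, (PPS2) says that the mean reward and the law of the next observations are the same for all trajectories with the same $Z_t^{1:N}$. This gives (ASPS2) and (ASPS3) with zero error. Together with (PPS1), it gives (SPI3).

The second part of (PPS3) gives (SPI4). Averaging (PPS2) over $Z_t^{-n}$ with that fixed law shows that the mean reward of a joint action, given $(h_t^0,h_t^n)$, depends only on $(t,Z_t^0,Z_t^n)$. This gives (SPI2).

Finally, fix a prescription $\lambda$ based on the private states. Average (PPS2) over $z\sim\bigotimes_n\nu_t^n$ with $a=\lambda(z)$. By the first part of (PPS3), the results are the mean reward and the law of the next observations given $(h_t^0,\lambda)$. They depend only on $(t,Z_t^0,\lambda)$, so $Z_t^0$ is an exact ASCS.
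\end{proof}

\end{document}
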